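# The Price of Undetermined Distances: Sharp Minimax Bounds for Acceptable Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who randomizes over versions of a system may learn only which lotteries each of $n$ stakeholders accepts. Teh and Goldberg (2026a) proposed minimizing a $p$-th power mean of the stakeholders' violation distances, and observed that the answers can leave these distances undetermined. If this happens for $b$ stakeholders, the best guarantee on the additive loss has the form $c_p(b/n)^{1/p}$. They located $c_p$ within a factor of $24$ and asked for the gap to be closed.

We prove that $c_p=1/\sqrt2$ if and only if $2^{p/2}\le p+1$, that is, $p\le5.319\ldots$. Beyond this threshold, $c_p$ tends to $1$, and we give a formula for it that is exact for infinitely many $p$ and always correct within a factor of $1.0013$. We also show that their rule, which plans for the largest possible violations, is minimax optimal if and only if $p=2$. For $1\le p\le2$, a squared-distance penalty is optimal, and for $p=1$ it halves the worst-case loss.

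## 1 Introduction

Suppose that a developer can split traffic among three versions of an assistant, and that three reviewers each tolerate no failures on their own test suite. Each suite is passed perfectly by exactly one version, a different one for each reviewer. Every reviewer therefore rejects every mixture except the pure deployment of her version.

It may be that the first version also fails almost never on the second and third suites, which makes it an excellent compromise. However, the same could be true of either of the other versions, and no accept/reject answer distinguishes these possibilities. How much must the developer lose by not knowing where the compromise lies?

Teh and Goldberg (2026a) gave a model in which this question is precise. Each stakeholder, or *agent*, accepts a halfspace of lotteries. Her violation at a rejected lottery is its distance to the boundary of this halfspace, and the goal is to minimize the $p$-th power mean of the violations. The reviewers above are *distance-underdetermined*: their answers fit many boundaries.

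When $b$ of the $n$ agents are of this kind, Teh and Goldberg guarantee additive loss $\sqrt2\,(b/n)^{1/p}$ by charging each such agent her largest possible violation. They also show that no algorithm can guarantee less than $(b/n)^{1/p}/(12\sqrt2)$. Closing this gap is the first question in their conclusion.

The constant matters, because every violation lies in $[0,\sqrt2]$. When $b=n$, their upper bound holds for an arbitrary lottery, while their lower bound is about $4\%$ of the range. The two bounds thus do not tell us whether the missing information is nearly harmless or very costly, nor whether pessimism is a good response to it.

### 1.1 Our Results

Let $c_p$ be the smallest constant for which a loss of $c_p(b/n)^{1/p}$ can be guaranteed for all numbers of agents and alternatives. Our answer is expressed through the function

$$
\varphi_p(t):=\Big(t\,(1-t)^{p/2}+(1-t)\big(\tfrac12-t\big)^{p/2}\Big)^{1/p},\qquad t\in[0,\tfrac12],\tag{1}
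$$

whose maximum we denote by $\varphi_p^*$.

In Section 3, we prove a lower bound that allows randomization and unlimited queries (Theorem 3.1), and an upper bound attained by a deterministic rule (Theorem 3.5). Together they give

$$
\sup_{r\in\{3,4,\dots\}}\varphi_p(1/r)\ \le\ c_p\ \le\ \max_{0\le t\le1/2}\varphi_p(t).
$$

Let $p_0=5.319\ldots$ be the positive root of $2^{p/2}=p+1$. The two sides both equal $1/\sqrt2$ for $p\le p_0$, and both exceed it for $p>p_0$ (Theorem 3.6). Above $p_0$, they coincide for infinitely many $p$. For the remaining $p$, we do not obtain the exact constant, but the gap shrinks from $24$ to at most $1.0013$.

In Section 4, we study rules that solve a single convex program. For $p\le2$, a squared-distance penalty attains $c_p$ (Theorem 4.1). The pessimistic rule of Teh and Goldberg attains $c_p$ for $p=2$ and for no other $p$ (Theorem 4.2). The table gives rounded values of the constants.

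| $p$ | $1$ | $2$ | $4$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|
| Previous lower bound | 0.06 | 0.06 | 0.06 | 0.06 | 0.06 |
| Previous upper bound | 1.41 | 1.41 | 1.41 | 1.41 | 1.41 |
| $c_p$ | 0.71 | 0.71 | 0.71 | 0.74 | 1 |
| Lower bound for the pessimistic rule | 1.41 | 0.71 | 0.81 | 0.97 | 1.41 |

### 1.2 Related Work

The query model is due to Choo, Goldberg, and Teh (2026), who sought a unanimously acceptable lottery. Teh and Goldberg (2026b) minimized the number of rejecting agents. Both objectives are determined by the acceptable sets, so the loss studied here does not arise for them.

The closest work is that of Teh and Goldberg (2026a), whose Theorems 3.3 and 3.4 give, to our knowledge, the best previous bounds on $c_p$. They also remark that their construction yields $1/(4\sqrt2)$ for $p=1$ and $1/(4\sqrt5)$ for $p=2$. Our lower bound borrows their idea of averaging over symmetric, indistinguishable profiles and applies it to a different family.

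Our loss is a minimax regret in the sense of Savage (1951), a criterion used in preference elicitation by Boutilier et al. (2006). Minimizing it on a given instance is strongly NP-hard already for linear programs with interval costs (Averbakh and Lebedev, 2005). For a single unknown unit cost vector, Besbes, Fonseca, and Lobel (2021) determined the worst-case regret in terms of the angle of the uncertainty set. Bitar (2024) showed that regret minimization over Wasserstein balls acts as a regularizer toward the center of the feasible set. These results concern linear objectives, whereas ours is a norm of many unknown linear functions and known convex ones.

Our upper bound uses the averaging idea familiar from proofs of Jung's theorem (1901), in which an enclosing radius is bounded through the average distance of points from their barycenter. Here distances to points are replaced by power means of distances to edges, and this change produces the threshold.

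## 2 Preliminaries

We follow the notation of Teh and Goldberg (2026a). There are $n$ agents and $m$ alternatives. Lotteries form the probability simplex $\Delta\subseteq\mathbb R^m$, with vertices $\mathbf e_1,\dots,\mathbf e_m$. Unmarked norms and distances are Euclidean. We write $z_+:=\max\{z,0\}$ and use the convention $0^0=1$.

Agent $i$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$. Her acceptable set $A_i:=\{\mathbf x\in\Delta:\langle u_i,\mathbf x\rangle\ge\tau_i\}$ is neither empty nor all of $\Delta$. A membership query asks whether $\mathbf x\in A_i$. A profile is *$\varepsilon$-quantized* if $1/\varepsilon\ge2$ is an integer and all utilities and thresholds are multiples of $\varepsilon$.

**Violations.** Let $\bar u_i$ be the average coordinate of $u_i$. For $p\in[1,\infty)$, define

$$
v_i(\mathbf x):=\frac{(\tau_i-\langle u_i,\mathbf x\rangle)_+}{\|u_i-\bar u_i\mathbf 1\|},\qquad V_p(\mathbf x):=\Big(\frac1n\sum_{i=1}^nv_i(\mathbf x)^p\Big)^{1/p}.
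$$

Each $v_i$ is convex and $1$-Lipschitz on $\Delta$ and vanishes on $A_i$, so $v_i\le\sqrt2$. The *loss* of $\mathbf x$ is $V_p(\mathbf x)-\min_\Delta V_p$.

**Undetermined distances.** Let $B$ be the set of agents who satisfy $\max_j\langle u_i,\mathbf e_j\rangle=\tau_i$ and reject at least two vertices, and let $b:=|B|$. For $i\in B$, the positive part in $v_i$ is redundant, so $v_i$ is affine on $\Delta$.

We use two facts from Teh and Goldberg (2026a, Section 3.1). First, the acceptable sets determine $B$ and every $v_i$ with $i\notin B$. Second, on $\varepsilon$-quantized profiles, $\mathcal O(nm\log(1/\varepsilon))$ queries find all acceptable sets.

We assume $b\ge1$ and split the objective into a known and an unknown part:

$$
G(\mathbf x):=\Big(\frac1b\sum_{i\notin B}v_i(\mathbf x)^p\Big)^{1/p},\qquad H(\mathbf x):=\Big(\frac1b\sum_{i\in B}v_i(\mathbf x)^p\Big)^{1/p}.
$$

Both functions are convex, $H\le\sqrt2$, and $V_p=(b/n)^{1/p}\,\|(G,H)\|_p$.

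**Minimax loss.** A *rule* maps $(A_1,\dots,A_n)$ to a possibly random lottery. Every query algorithm defines a rule, and on $\varepsilon$-quantized profiles, every rule can be carried out with $\mathcal O(nm\log(1/\varepsilon))$ queries.

Let $L_p(n,b)$ be the infimum, over all rules, of the worst-case expected loss on profiles with $n$ agents, $|B|=b$, and any number of alternatives. Then

$$
c_p:=\sup_{1\le b\le n}\frac{L_p(n,b)}{(b/n)^{1/p}}.
$$

Finally, $\varphi_p(t)$ in (1) is a power mean of $\sqrt{1-t}$ and $\sqrt{1/2-t}$. It is therefore nondecreasing in $p$, and $1/\sqrt2=\varphi_p(0)\le\varphi_p^*\le1$.

## 3 The Minimax Loss

This section states our bounds and explains the ideas behind them. The proofs are in Appendix A.

### 3.1 A Hidden Compromise

We extend the opening example to $r$ alternatives and $r$ groups of agents, where each group accepts only its own alternative. One hidden alternative is almost acceptable to everyone.

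By symmetry, a rule cannot improve on the uniform lottery. At this lottery, the group that owns the hidden alternative has violation $\sqrt{1-1/r}$, and all other groups have violation close to $\sqrt{1/2-1/r}$. The power mean of these values is $\varphi_p(1/r)$.

**Theorem 3.1.** *For all $p\in[1,\infty)$ and all integers $1\le b\le n$ and $r\ge3$,*

$$
L_p(n,b)\ge\varphi_p(1/r)\Big(\frac{r\lfloor b/r\rfloor}{n}\Big)^{1/p}.
$$

*The bound is approached by $\varepsilon$-quantized profiles with $m=r$ as $\varepsilon\to0$.*

Three alternatives already give $c_p\ge\varphi_1(1/3)>0.54$.

### 3.2 A Rule That Hedges Against Compromises

For each $i\in B$, fix a vertex $\mathbf e_{a(i)}$ that she accepts. If alternative $j$ is almost acceptable to her, then so is the whole segment $[\mathbf e_{a(i)},\mathbf e_j]$. This suggests measuring the risk of missing alternative $j$ by

$$
D_j(\mathbf x):=\Big(\frac1b\sum_{i\in B}\mathrm{dist}\big(\mathbf x,[\mathbf e_{a(i)},\mathbf e_j]\big)^p\Big)^{1/p}.
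$$

These convex functions are determined by the answers, and they control the unknown part of the objective.

**Lemma 3.2.** *For all $\mathbf x,\mathbf y\in\Delta$, we have $H(\mathbf x)-H(\mathbf y)\le\sum_jy_jD_j(\mathbf x)$.*

The main technical step is the following inequality, which holds in every dimension. Its proof reweights the alternatives so that each agent contributes no more than she would in the construction of Section 3.1, with $1/r$ replaced by a real number.

**Lemma 3.3.** *For every $\mathbf x\in\Delta$, we have $\sum_jx_jD_j(\mathbf x)\le\varphi_p^*$.*

We must also account for the agents outside $B$. Adding separate error bounds for $G$ and $H$ would lose a constant factor. The next lemma avoids this by trading the two parts at a rate that depends only on known quantities.

**Lemma 3.4.** *Let $c>0$ and $\mathbf x\in\Delta$ satisfy $H(\mathbf x)\le2c$ and*

$$
\Big(\frac{G(\mathbf x)}c\Big)^{p-1}\big(G(\mathbf x)-G(\mathbf y)\big)+H(\mathbf x)-H(\mathbf y)\le c\quad\text{for all }\mathbf y\in\Delta.\tag{2}
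$$

*Then the loss of $\mathbf x$ is at most $c\,(b/n)^{1/p}$.*

The condition $H\le2c$ is automatic for $c\ge1/\sqrt2$, which is exactly the range we need. For a fixed trading rate, Lemma 3.3 and the minimax theorem supply a lottery. A bisection over the rate then produces a lottery that satisfies (2).

**Theorem 3.5.** *For every $p\in[1,\infty)$, there is a deterministic rule whose loss on every profile is at most $\varphi_p^*\,(b/n)^{1/p}$.*

### 3.3 The Threshold

Comparing the two bounds is now a problem in one variable.

**Theorem 3.6.** *Let $p_0$ be the positive root of $2^{p/2}=p+1$.*

1. *If $1\le p\le p_0$, then $c_p=1/\sqrt2$. Moreover, $L_p(n,b)/(b/n)^{1/p}\to1/\sqrt2$ as $b\to\infty$, uniformly over $n\ge b$.*
2. *If $p>p_0$, then $c_p>1/\sqrt2$ and $\varphi_p^*/1.0013\le c_p\le\varphi_p^*$.*
3. *We have $c_p=\varphi_p^*$ for infinitely many $p>p_0$, and $c_p\to1$ as $p\to\infty$.*

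The threshold reflects two competing effects. Using fewer groups gives more weight to the one group with a large violation, but it also brings the uniform lottery closer to every edge. To first order in $1/r$, these effects change $2^{p/2}\varphi_p^p$ by $(2^{p/2}-1)/r$ and $-p/r$, respectively. Below $p_0$, the construction is strongest in the limit of infinitely many groups. Above $p_0$, a finite number of groups is strongest.

## 4 Rules Given by a Convex Program

Teh and Goldberg (2026a) minimize the pessimistic objective

$$
\bar F(\mathbf x):=\frac1n\sum_{i\notin B}v_i(\mathbf x)^p+\frac1n\sum_{i\in B}\mathrm{dist}(\mathbf x,A_i)^p .
$$

For $p\le2$, an equally simple objective is optimal. The distances should be squared, whatever the value of $p$.

**Theorem 4.1.** *Let $p\in[1,2]$ and $c=1/\sqrt2$. Every minimizer over $\Delta$ of*

$$
\sum_{i\notin B}v_i(\mathbf x)^p+\frac p4\,c^{p-2}\sum_{i\in B}\mathrm{dist}(\mathbf x,A_i)^2
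$$

*has loss at most $c\,(b/n)^{1/p}$.*

The proof also applies when $\Delta$ is replaced by any compact convex set of diameter $2c$. Indeed, a boundary that the answers do not determine misses the relative interior of the set, so the corresponding violation is still affine. For $p\le2$, this halves the guarantee for polytopes in Teh and Goldberg (2026a, Appendix A.4).

Next, let $\bar c_p$ be the supremum of the loss divided by $(b/n)^{1/p}$, over all profiles and all minimizers of $\bar F$.

**Theorem 4.2.** *For every $p\in[1,\infty)$,*

$$
\bar c_p\ge\gamma_p:=\sqrt2\,\Big(\frac1p\Big)^{1/p}\Big(1-\frac1p\Big)^{1-1/p}.
$$

*Moreover, $\bar c_2=c_2=1/\sqrt2$, and $\bar c_p>c_p$ for every $p\ne2$.*

In the example behind this bound, the pessimistic rule sacrifices agents with known violations to protect agents who would hardly have been hurt. It shows that the constant $\sqrt2$ of Teh and Goldberg is tight for their rule at $p=1$ and as $p\to\infty$. Reaching $c_p$ therefore requires a different rule, except at $p=2$.

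## 5 Conclusion

We determined the minimax constant for undetermined distances exactly for $1\le p\le p_0$, and within $0.13\%$ for all larger $p$. The missing information is costly: when all agents are distance-underdetermined, every rule can lose nearly half the diameter of the simplex. For the average violation, pessimism doubles the unavoidable worst-case loss.

We conjecture that $c_p=\sup_r\varphi_p(1/r)$ for every $p$. This would follow from a version of Lemma 3.3 that uses the integrality of the number of alternatives. The exact constants for fixed $m$ or fixed $\varepsilon$ are also open.

## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 3.1

**The profiles.** Let $m=r$, and divide $b$ agents into $r$ groups, each of size at least $\lfloor b/r\rfloor$. All these agents have threshold $1$. In profile $j\in\{1,\dots,r\}$, group $j$ has utility vector $\mathbf e_j$, and each group $a\ne j$ has utility vector $\mathbf e_a+(1-\varepsilon)\mathbf e_j$. Group $a$ accepts only $\mathbf e_a$ in every profile, so its members belong to $B$.

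The other $n-b$ agents always have utility vector $\mathbf e_1$ and threshold $\varepsilon$, and are not in $B$. Thus all $r$ profiles have the same acceptable sets.

**The optimal values.** Every utility vector has a coordinate $0$ and a coordinate $1$, so its centered norm is at least $1/\sqrt2$. In profile $j$, every agent falls short of her threshold by at most $\varepsilon$ at $\mathbf e_j$. Hence the optimal value is at most $\sqrt2\,\varepsilon$.

**The value of an arbitrary lottery.** Let $v^{a,j}$ be the violation of group $a$ in profile $j$, and set

$$
W(\mathbf x):=\frac1r\sum_{j=1}^r\Big(\frac1r\sum_{a=1}^rv^{a,j}(\mathbf x)^p\Big)^{1/p}.
$$

The average of $V_p(\mathbf x)$ over the $r$ profiles is at least $(r\lfloor b/r\rfloor/n)^{1/p}\,W(\mathbf x)$. The function $W$ is convex and invariant under permutations of the coordinates, so the uniform lottery minimizes it. At the uniform lottery, $v^{j,j}=\sqrt{1-1/r}$, and for $a\neq j$,

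$$
v^{a,j}=\frac{1-(2-\varepsilon)/r}{\sqrt{1+(1-\varepsilon)^2-(2-\varepsilon)^2/r}}\ \longrightarrow\ \sqrt{\frac12-\frac1r}\qquad(\varepsilon\to0).
$$

Therefore $\min W\to\varphi_p(1/r)$.

A rule has the same output distribution on all $r$ profiles. On one of them, its expected loss is thus at least $(r\lfloor b/r\rfloor/n)^{1/p}\min W-\sqrt2\,\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. ∎

### A.2 Proof of Lemma 3.2

Let $i\in B$. Since $v_i$ is affine, nonnegative, and zero at $\mathbf e_{a(i)}$, it is at most $v_i(\mathbf e_j)$ on $[\mathbf e_{a(i)},\mathbf e_j]$. The Lipschitz property gives

$$
v_i(\mathbf x)\le v_i(\mathbf e_j)+\mathrm{dist}\big(\mathbf x,[\mathbf e_{a(i)},\mathbf e_j]\big).
$$

Averaging with weights $y_j$ turns the first term on the right into $v_i(\mathbf y)$. Minkowski's inequality over $i\in B$ completes the proof. ∎

### A.3 Two Lemmas in One Variable

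In Appendices A.3, A.4, and A.7, we write $k:=p/2$, $k_0:=p_0/2$, and

$$
\Phi(t):=2^k\varphi_p(t)^p=t(2-2t)^k+(1-t)(1-2t)^k,\qquad C:=\max_{[0,1/2]}\Phi .
$$

Note that $k_0>2.65$, and that $2^k\ge2k+1$ for $k\ge k_0$, with equality only at $k_0$.

**Lemma A.1.** *For $k\ge k_0$, the function $\Phi$ has a unique maximizer $t^*$. If $k=k_0$, then $t^*=0$; otherwise $0<t^*<1/6$. For every integer $r\ge7$, some $k>k_0$ has $t^*=1/r$.*

*Proof.* For $t<1/2$, differentiation gives

$$
\Phi'(t)=(1-2t)^{k-1}\big(2k+1-2(k+1)t\big)\big(Q_k(t)-1\big),
$$

where

$$
Q_k(t):=2\Big(\frac{2-2t}{1-2t}\Big)^{k-1}\frac{1-(k+1)t}{2k+1-2(k+1)t}.
$$

Thus $\Phi'$ has the sign of $Q_k-1$. We have $Q_k(t)\le0$ for $t\ge1/(k+1)$, while for smaller $t$,

$$
(\ln Q_k)'(t)=\frac{k-1}{(1-t)(1-2t)}-\frac{(k+1)(2k-1)}{\big(1-(k+1)t\big)\big(2k+1-2(k+1)t\big)}<0.
$$

The inequality holds because the second denominator is at most $(2k+1)(1-t)(1-2t)$, and $(k+1)(2k-1)>(k-1)(2k+1)$. Since $Q_k(0)=2^k/(2k+1)$, the maximizer is the unique solution of $Q_k(t)=1$, and it is zero exactly when $k=k_0$.

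Next,

$$
Q_k(1/6)=\frac{(5/2)^{k-1}(5-k)}{5k+2}.
$$

The numerator increases until $k=5-1/\ln(5/2)>3$, where it attains its maximum $(5/2)^4/(e\ln(5/2))<16$. Hence $Q_k(1/6)\le12.5/15$ for $k_0\le k\le3$, and $Q_k(1/6)<16/17$ for $k\ge3$. So $t^*<1/6$.

Finally, for $r\ge7$, we have $Q_4(1/r)\ge Q_4(1/7)=6912/6625>1$ and $Q_{r-1}(1/r)=0$. By continuity, $Q_k(1/r)=1$ for some $k\in(4,r-1)$. ∎

In particular, $\varphi_{p_0}^*=1/\sqrt2$, and by monotonicity, $\varphi_p^*=1/\sqrt2$ for all $p\le p_0$.

**Lemma A.2.** *Let $k\ge k_0$, $z\in[0,1]$, $\theta\in[0,1/2]$, and $\xi\in(-1,1/2]$. Then*

$$
(1+\xi)^\theta(z+\xi)_+^k+(k-\theta)C\xi\ \le\ z^k+\big(kz^{k-1}+kC-\theta(C-z^k)\big)\frac{\xi}{1-\xi}.
$$

*Proof.* Let $f(\xi):=(1+\xi)^\theta(z+\xi)_+^k$ and $h(\xi):=(1-\xi)(f(\xi)-z^k)$. Since $k>2$, both functions are twice continuously differentiable. We have $h(0)=0$ and $h'(0)=kz^{k-1}+\theta z^k$.

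After multiplication by $1-\xi$, the claim reads $h(\xi)\le h'(0)\xi+(k-\theta)C\xi^2$. It therefore suffices to show that $h''\le2(k-\theta)C$ on $(-1,1/2]$.

**Bounding the second derivative.** Write $g:=1+\xi$, $v:=z+\xi$, and $\ell:=k+\theta$. If $v\le0$, then $h''=0$. Otherwise, with $\rho:=v/g\in(0,1]$,

$$
f'=g^\theta v^{k-1}(k+\theta\rho),\qquad f''=g^\theta v^{k-2}\big[k(k-1)+2k\theta\rho-\theta(1-\theta)\rho^2\big].
$$

The bracket is at most $(\ell-1)(k+\theta\rho)$, because the difference equals $\theta(1-\rho)(k-(1-\theta)\rho)\ge0$. Consequently,

$$
h''=(2-g)f''-2f'\le\ell\,g^\theta v^{k-2}\big[2(\ell-1)-(\ell-1)g-2v\big]_+ .
$$

Let $w:=(\theta g+(k-2)v)/(\ell-2)\in(0,3/2]$. The AM–GM inequality gives $g^\theta v^{k-2}\le w^{\ell-2}$. Moreover, $(\ell-1)g+2v\ge(\ell+1)w$, since $g\ge v$ and $(\ell-1)(k-2)>1.65\cdot0.65>2\theta$. Hence

$$
h''\le\ell\max_{0\le w\le3/2}w^{\ell-2}\big[2(\ell-1)-(\ell+1)w\big].
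$$

The maximum is attained at $w=2(\ell-2)/(\ell+1)$ if $\ell\le11$, and at $w=3/2$ otherwise. Thus $h''\le2(\ell-1)M(\ell)$, where

$$
M(\ell):=\frac{\ell}{\ell-1}\cdot
\begin{cases}
\big(\tfrac{2(\ell-2)}{\ell+1}\big)^{\ell-2},&\ell\le11,\\[1mm]
\tfrac{\ell-7}{4}\big(\tfrac32\big)^{\ell-2},&\ell\ge11.
\end{cases}
$$

**Comparing with $C$.** Since $\ell-1\le k-\theta$, it remains to prove $M(\ell)\le C$. We have $C\ge\Phi(0)=1$ and $C\ge\Phi(1/10)\ge E(\ell)$, where $E(\ell):=1.8^{\ell-1/2}/10$.

On $(2,11]$, the function $\ln M$ is convex, as its second derivative is

$$
\frac1{(\ell-1)^2}-\frac1{\ell^2}+\frac{9}{(\ell-2)(\ell+1)^2}>0 .
$$

Direct evaluation gives

$$
M(2.5)<0.9,\qquad M(4.4)<0.98<E(4.4),\qquad M(11)<43<E(11).
$$

Since $\ln E$ is affine, it follows that $M\le1$ on $[2.5,4.4]$ and $M\le E$ on $[4.4,11]$. For $\ell\ge11$,

$$
\frac{M(\ell)}{E(\ell)}\le\frac{2.75\cdot1.5^5}{1.8^{6.5}}\,(\ell-7)\Big(\frac56\Big)^{\ell-7}\le\frac{0.46}{e\ln1.2}<1 .
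$$

This covers every $\ell\ge k_0$. ∎

### A.4 Proof of Lemma 3.3

Each $D_j$ is nondecreasing in $p$, and $\varphi_p^*$ is constant for $p\le p_0$. We may therefore assume $p\ge p_0$.

Fix $\mathbf x$, and let $c:=\varphi_p^*$ and $\sigma:=\|\mathbf x\|^2$, so that $C=(2c^2)^k$. Let $\mu_a$ be the fraction of agents $i\in B$ with $a(i)=a$, and let $d_{aj}:=\mathrm{dist}(\mathbf x,[\mathbf e_a,\mathbf e_j])$. Then $D_j^p=\sum_a\mu_ad_{aj}^p$.

**The distances.** For $a\ne j$, the closest point of $[\mathbf e_a,\mathbf e_j]$ to $\mathbf x$ divides the mass outside $\{a,j\}$ equally between $a$ and $j$. This gives

$$
d_{jj}^2=1+\sigma-2x_j,\qquad 2d_{aj}^2=1+2\sigma-2x_a-2x_j-(x_a-x_j)^2\quad(a\ne j).
$$

Since $d_{aj}\le d_{jj}$, we have $\sum_jx_jD_j\le(\sum_jx_jd_{jj}^2)^{1/2}=\sqrt{1-\sigma}$. This proves the lemma when $\sigma\ge1/2$, so we assume $\sigma<1/2$.

**Rescaling.** Define

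$$
\xi_j:=\frac{\sigma-x_j}{1-x_j},\qquad g_j:=1+\xi_j=\frac{d_{jj}^2}{1-x_j},\qquad Z_{aj}:=\frac{2d_{aj}^2}{g_j},\qquad z_a:=(1-2x_a)_+ .
$$

Then $-1<\xi_j\le\sigma<1/2$. For $a\ne j$, substituting $\sigma-x_j=\xi_j(1-x_j)$ yields the identity

$$
g_j(g_j-2x_a)-2d_{aj}^2=(\xi_j+x_j-x_a)^2 .
$$

Therefore

$$
Z_{aa}=2-2x_a,\qquad 0\le Z_{aj}\le z_a+\xi_j\quad(a\ne j).\tag{3}
$$

**The weights.** Set

$$
\theta_j:=\frac{kz_j^{k-1}}{(1+z_j)^k-z_j^k}.
$$

For $z_j>0$, we have $1/\theta_j=\int_0^1(1+s/z_j)^{k-1}\,ds$. Thus $\theta_j$ is a nonincreasing function of $x_j$, and $0\le\theta_j\le k/(2^k-1)\le1/2$.

Since $\xi_j/(1-\xi_j)=(\sigma-x_j)/(1-\sigma)$ and $\sum_jx_j(\sigma-x_j)=0$, this monotonicity implies

$$
\sum_jx_j\frac{\xi_j}{1-\xi_j}=0,\qquad\sum_jx_j\theta_j\frac{\xi_j}{1-\xi_j}\ge0.\tag{4}
$$

**The contribution of one vertex.** We claim that for every $a$,

$$
\sum_jx_j\Big[g_j^{\theta_j}Z_{aj}^k+(k-\theta_j)C\xi_j\Big]\le C.\tag{5}
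$$

By (3), the left-hand side is at most $T_1+T_2$, where

$$
\begin{aligned}
T_1&:=x_a\,g_a^{\theta_a}\big[(2-2x_a)^k-(z_a+\xi_a)_+^k\big],\\
T_2&:=\sum_jx_j\Big[g_j^{\theta_j}(z_a+\xi_j)_+^k+(k-\theta_j)C\xi_j\Big].
\end{aligned}
$$

Apply Lemma A.2 to each term of $T_2$. By (4) and $C\ge1\ge z_a^k$, we obtain $T_2\le z_a^k$.

For $T_1$, convexity gives $(z_a+\xi_a)_+^k\ge z_a^k+kz_a^{k-1}\xi_a$. We also have $kz_a^{k-1}=\theta_a[(2-2x_a)^k-z_a^k]$, where both sides vanish if $x_a\ge1/2$. Hence

$$
T_1\le x_a\big[(2-2x_a)^k-z_a^k\big](1+\xi_a)^{\theta_a}(1-\theta_a\xi_a)\le x_a\big[(2-2x_a)^k-z_a^k\big],
$$

using $(1+\xi_a)^{\theta_a}\le1+\theta_a\xi_a$ in the last step.

If $x_a\le1/2$, we conclude that $T_1+T_2\le\Phi(x_a)\le C$. Otherwise, $T_1+T_2\le x_a(2-2x_a)^k\le1\le C$. This proves (5).

**Combining the vertices.** Let $Y_j:=g_j^{\theta_j}\sum_a\mu_aZ_{aj}^k/C$, so that $(D_j/c)^p=g_j^{k-\theta_j}Y_j$. Apply the AM–GM inequality to $g_j$, $Y_j$, and $1$, with weights $(k-\theta_j)/p$, $1/p$, and the nonnegative remainder. This gives

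$$
\frac{D_j}c\le1+\frac{(k-\theta_j)\xi_j+Y_j-1}{p}.
$$

Averaging (5) with weights $\mu_a$ shows that $\sum_jx_j[Y_j+(k-\theta_j)\xi_j]\le1$. Therefore $\sum_jx_jD_j\le c$. ∎

### A.5 Proof of Lemma 3.4

The case $p=1$ is immediate, so let $p>1$. Fix $\mathbf y$, and write $(\alpha,\beta):=(G(\mathbf x),H(\mathbf x))/c$ and $(\alpha',\beta'):=(G(\mathbf y),H(\mathbf y))/c$. We must show that

$$
\|(\alpha,\beta)\|_p\le\|(\alpha',\beta')\|_p+1 .
$$

This is clear if the left-hand side is at most $1$. We may thus assume $\beta\in[\beta_0,2]$, where $\beta_0:=(1-\alpha^p)_+^{1/p}$.

Let $\kappa:=(\alpha^p+1)^{-(p-1)/p}$. Hölder's inequality and (2) give

$$
\|(\alpha',\beta')\|_p\ge\kappa(\alpha^{p-1}\alpha'+\beta')\ge\kappa(\alpha^p+\beta-1).
$$

It remains to show that $\psi(s):=\|(\alpha,s)\|_p-1-\kappa(\alpha^p+s-1)$ is nonpositive on $[\beta_0,2]$. Since $\psi$ is convex, it suffices to check the endpoints.

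At the right endpoint, $\psi(2)=\|(\alpha,2)\|_p-1-\|(\alpha,1)\|_p\le0$ by the triangle inequality.

If $\alpha\le1$, then $\psi(\beta_0)=\kappa(\beta_0^p-\beta_0)\le0$. If $\alpha>1$, then $\beta_0=0$, and with $u:=\alpha^p/(\alpha^p+1)\in[1/2,1]$,

$$
\psi(0)=(\alpha^p+1)^{1/p}\big[u^{1/p}-(1-u)^{1/p}-(2u-1)\big].
$$

The bracket is convex in $u$ on $[1/2,1]$ and vanishes at both ends, so $\psi(0)\le0$. ∎

### A.6 Proof of Theorem 3.5

Let $c:=\varphi_p^*$. For $\lambda\ge0$, define

$$
K_\lambda(\mathbf x,\mathbf y):=\lambda\big(G(\mathbf x)-G(\mathbf y)\big)+\sum_jy_jD_j(\mathbf x),\qquad X_\lambda:=\Big\{\mathbf x\in\Delta:\max_{\mathbf y\in\Delta}K_\lambda(\mathbf x,\mathbf y)\le c\Big\}.
$$

**A fixed rate.** The function $K_\lambda$ is continuous, convex in $\mathbf x$, and concave in $\mathbf y$. For such a function on a product of compact convex sets, minimum and maximum may be exchanged (Sion, 1958). By Lemma 3.3,

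$$
\min_{\mathbf x}\max_{\mathbf y}K_\lambda(\mathbf x,\mathbf y)=\max_{\mathbf y}\min_{\mathbf x}K_\lambda(\mathbf x,\mathbf y)\le\max_{\mathbf y}K_\lambda(\mathbf y,\mathbf y)\le c .
$$

Thus the convex set $X_\lambda$ is nonempty.

**Choosing the rate.** Let $\Lambda(\mathbf x):=(G(\mathbf x)/c)^{p-1}$. We maintain rates $\lambda^-\le\lambda^+$ and points $\mathbf x^\pm\in X_{\lambda^\pm}$ with $\Lambda(\mathbf x^-)\ge\lambda^-$ and $\Lambda(\mathbf x^+)\le\lambda^+$. Initially, $\lambda^-=0$ and $\lambda^+=\max_\Delta\Lambda$.

At each step, take the midpoint $\lambda$ and any $\mathbf x\in X_\lambda$. This pair replaces $(\lambda^-,\mathbf x^-)$ if $\Lambda(\mathbf x)\ge\lambda$, and replaces $(\lambda^+,\mathbf x^+)$ otherwise.

By compactness and continuity, a subsequence converges to a common rate $\lambda$ and to points $\mathbf x^\pm\in X_\lambda$ with $\Lambda(\mathbf x^+)\le\lambda\le\Lambda(\mathbf x^-)$. The segment between these points contains some $\mathbf x\in X_\lambda$ with $\Lambda(\mathbf x)=\lambda$.

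The rule outputs this $\mathbf x$, which depends only on the acceptable sets. By Lemma 3.2, it satisfies (2). Since $H\le\sqrt2\le2c$, Lemma 3.4 completes the proof. ∎

### A.7 Proof of Theorem 3.6

Theorem 3.1 with $b=r$ and Theorem 3.5 give $\sup_{r\ge3}\varphi_p(1/r)\le c_p\le\varphi_p^*$.

**Part 1.** For $p\le p_0$, we have $\varphi_p^*=1/\sqrt2=\lim_{r\to\infty}\varphi_p(1/r)$. Taking $r=\lfloor\sqrt b\rfloor$ in Theorem 3.1 gives the uniform limit.

**Part 2.** For $p>p_0$, we have $\Phi'(0)=2^k-2k-1>0$. Hence $\varphi_p(1/r)>1/\sqrt2$ for large $r$.

By Lemma A.1, $0<t^*<1/6$. So some integer $r\ge6$ satisfies $|\ln(rt^*)|\le\frac12\ln\frac76<0.0771$. As functions of $\ln t$, the logarithms of the two summands of $\Phi$ have second derivatives

$$
-\frac{kt}{(1-t)^2}\qquad\text{and}\qquad-\frac{t}{(1-t)^2}-\frac{2kt}{(1-2t)^2}.
$$

For $t\le1/6$, both are at least $-(0.24+0.75k)\ge-0.85k$.

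The second derivative of $\ln(e^{f_1}+e^{f_2})$ is a weighted average of $f_1''$ and $f_2''$ plus a nonnegative term. Therefore $\ln\varphi_p$ has second derivative at least $-0.425$ with respect to $\ln t$ on this range. Its first derivative vanishes at $t^*$, so

$$
\ln\varphi_p^*-\ln\varphi_p(1/r)\le0.2125\cdot0.0771^2<\ln1.0013 .
$$

**Part 3.** By Lemma A.1, each $r\ge7$ gives a $p>p_0$ with $t^*=1/r$, and then $c_p=\varphi_p^*$. These values of $p$ are distinct because $t^*$ is unique. Finally, $1\ge c_p\ge r^{-1/p}\sqrt{1-1/r}$ for every $r\ge3$, so $c_p\to1$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

We first derive two inequalities for an arbitrary penalty weight $\omega>0$. Let $\mathbf x$ minimize $G^p+\frac\omega b\sum_{i\in B}\mathrm{dist}(\cdot,A_i)^2$, and let $\mathbf q_i$ be the point of $A_i$ closest to $\mathbf x$. Fix $\mathbf y\in\Delta$, and set

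$$
T:=\frac1b\sum_{i\in B}\langle\mathbf x-\mathbf q_i,\ \mathbf x-\mathbf y\rangle .
$$

**The known agents.** The point $\mathbf x$ also minimizes $G^p+\frac\omega b\sum_{i\in B}\|\cdot-\mathbf q_i\|^2$, since this function dominates the objective and agrees with it at $\mathbf x$. Moving from $\mathbf x$ toward $\mathbf y$ and using the convexity of $G$, we obtain

$$
p\,G(\mathbf x)^{p-1}\big(G(\mathbf x)-G(\mathbf y)\big)\le-2\omega T.\tag{6}
$$

**The agents in $B$.** For $i\in B$, the violation at the midpoint of $\mathbf y$ and $\mathbf q_i$ is $v_i(\mathbf y)/2$. So $v_i(\mathbf x)$ exceeds $v_i(\mathbf y)/2$ by at most the distance from $\mathbf x$ to this midpoint. Since the feasible set has diameter $2c$,

$$
\Big\|\mathbf x-\frac{\mathbf y+\mathbf q_i}2\Big\|^2=\frac{\|\mathbf y-\mathbf q_i\|^2}4+\langle\mathbf x-\mathbf q_i,\mathbf x-\mathbf y\rangle\le c^2+\langle\mathbf x-\mathbf q_i,\mathbf x-\mathbf y\rangle .
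$$

Minkowski's inequality and $p\le2$ now give

$$
H(\mathbf x)\le\tfrac12H(\mathbf y)+\sqrt{c^2+T}.\tag{7}
$$

**Combining the bounds.** Take $\omega=\frac p4c^{p-2}$. By (6), the first term of (2) is at most $-T/(2c)$. By (7), $H(\mathbf x)-H(\mathbf y)\le\sqrt{c^2+T}\le c+T/(2c)$. Thus (2) holds. Since $H\le2c$, Lemma 3.4 applies. ∎

### B.2 Proof of Theorem 4.2

**The lower bound.** Let $m=3$. Take $b$ agents with utilities $(1,1-\varepsilon,0)$ and threshold $1$. They accept only $\mathbf e_1$ and belong to $B$. The other $n-b$ agents have utilities $(0,1,\frac12)$ and threshold $1-\varepsilon$, and are not in $B$. The optimal value is at most $V_p(\mathbf e_2)\le\sqrt2\,\varepsilon$.

Write $s:=x_2+x_3/2$. Each agent outside $B$ has violation $\sqrt2\,(1-\varepsilon-s)_+$, and $\|\mathbf x-\mathbf e_1\|^2=2s^2+\frac32x_3^2$. Hence a minimizer $\bar{\mathbf x}$ of $\bar F$ has third coordinate zero, and its value of $s$ minimizes

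$$
(n-b)(1-\varepsilon-s)_+^p+b\,s^p .
$$

For $p>1$ and $b<n$, this gives $s=(1-\varepsilon)\rho$, where $\rho\in(0,1)$ solves $(n-b)(1-\rho)^{p-1}=b\rho^{p-1}$. Counting only the agents outside $B$,

$$
V_p(\bar{\mathbf x})^p\ge\frac bn\big(\sqrt2\,(1-\varepsilon)\big)^p\rho^{p-1}(1-\rho).
$$

Let $\varepsilon\to0$, and then choose $b/n$ so that $\rho$ approaches $1-1/p$. This yields $\bar c_p\ge\gamma_p$.

For $p=1$, take $n=2b-1$. Then $s=0$ and $V_1(\bar{\mathbf x})=\sqrt2\,(1-\varepsilon)(b-1)/n$. Letting $\varepsilon\to0$ and $b\to\infty$ gives $\bar c_1\ge\sqrt2=\gamma_1$.

**Optimality for $p=2$.** Let $c=1/\sqrt2$, and let $\mathbf x$ minimize $\bar F$. For every $\mathbf y\in\Delta$, inequalities (6) and (7) hold with $\omega=1$, and (6) can be rewritten as

$$
\big(G(\mathbf x)-\tfrac12G(\mathbf y)\big)^2+T\le\tfrac14G(\mathbf y)^2 .
$$

Put $R:=\|(G(\mathbf y),H(\mathbf y))\|_2$. By (7) and the triangle inequality,

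$$
\|(G(\mathbf x),H(\mathbf x))\|_2\le\frac R2+\sqrt{\big(G(\mathbf x)-\tfrac12G(\mathbf y)\big)^2+c^2+T}\le\frac R2+\sqrt{c^2+\frac{R^2}4}\le R+c .
$$

Thus $\bar c_2\le1/\sqrt2=c_2$, and equality follows from the lower bound.

**Suboptimality for $p\ne2$.** The function $\gamma_p$ strictly decreases on $[1,2]$ and strictly increases on $[2,\infty)$, with $\gamma_2=1/\sqrt2$. By Theorem 3.6, this settles $p\le p_0$.

For $p_0<p\le10$, we have

$$
c_p\le\varphi_{10}^*\le\Big(\tfrac16\big(\tfrac56\big)^5+\tfrac1{32}\Big)^{1/10}<0.8<\gamma_5\le\gamma_p .
$$

For $p\ge10$, we have $c_p\le1<\gamma_{10}\le\gamma_p$. ∎
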